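# Low-Dimensional Axes and Optimal Radial Certificates for Energy-Form Full Conformal Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng (2026) proved that the full conformal prediction (FullCP) region of the energy score with exponent $\beta\ge1$ is star-shaped and, for $1<\beta<2$, certified it from a spherical net of ray searches. The net grows exponentially with the response dimension $d$. This note determines how much of that cost is necessary. For $1\le\beta<2$, every nontrivial exact region lies within Hausdorff distance $CH/r$ of a solid of revolution about an axis of dimension at most $r$. Here $H$ is the outer radius of the region and $C$ is an absolute constant. No assumption is made on the data, the dimension, the sample size or the level, and a cross-polytope example shows that the rate $1/r$ is optimal. For $1<\beta<2$ and $d\ge4$, the worst-case number $N$ of rays in the best covering certificate of small relative accuracy $\tau$ satisfies
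$$\log N\asymp_\beta d\log\Bigl(1+\frac1{d\tau}\Bigr).$$
Thus $e^{O_\beta(1/\tau)}$ rays suffice in every dimension, and no data-dependent choice of norm improves the order of this exponent.

## 1. Introduction

A star-shaped prediction region is described by one exit radius per direction. Only finitely many of these radii can be computed, so a certified reconstruction must also control the directions that were not searched.

For response-only FullCP with the power-distance energy score, Feng (2026) obtains this control from a Lipschitz bound $\widetilde L$ on the radial function. The directions form a Euclidean net of the sphere. For a region of outer radius $H$, accuracy $\tau H$ then costs about $(\widetilde L/(\tau H))^{d-1}$ searches. Section 7 of that paper concludes that certification is confined to low-dimensional outputs.

A Euclidean net allows the radius to vary equally fast in all directions. Energy-form regions turn out to be far more rigid. Once $r$ suitable linear coordinates of a candidate are known, the remaining coordinates matter only through their total length, up to a displacement of order $H/r$. Convexity alone implies nothing similar. An ellipsoid with half of its semiaxes equal to $1$ and half equal to $2$ has no approximate axis of dimension below $d/2$.

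There are three contributions. First, Theorem 1 proves this approximate rotational symmetry with an absolute constant. It covers the standard energy score $\beta=1$, arbitrarily remote outliers and arbitrarily thin regions. Second, an analytic example shows that the rate $1/r$ cannot be improved. Third, Theorem 2 determines, up to a constant factor in the exponent, how many rays are needed when the Euclidean ball in Feng's certificate may be replaced by any symmetric convex set adapted to the data. The answer stops growing with $d$ when $d$ reaches the order of $1/\tau$.

All statements are deterministic and concern the exact accepted set. They do not address coverage or fitted predictors, and the constants are not optimized.

Ray searches for conformal sets are due to Ndiaye and Takeuchi (2023) and Johnstone and Ndiaye (2025). The closest precedent for the axis is Sohler and Woodruff (2018, Theorem 8). For a single query point, their theorem approximates a sum of distances to relative error $\tau$ by a function that is rotationally symmetric about a subspace of dimension $O(\tau^{-2})$. Feng, Kacham and Woodruff (2021) give a faster construction of larger dimension. The symmetric surrogate and the idea of enlarging a subspace greedily are taken from Sohler and Woodruff. The selection rule used here is new. It lowers the dimension to $O(\tau^{-1})$ for a single query point, whereas their theorem also covers sets of centers. Other inherited tools are Gaussian scale mixtures (Schoenberg, 1938) and the dyadic covering argument behind the inequality of Carl (1981).

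Section 2 localizes the voting rule. Section 3 constructs the axis, and Section 4 gives the extremal example. Section 5 treats radial certificates. Sections 6 and 7 cover limitations and interpretation. Appendix A proves four technical lemmas.

## 2. Exact Regions and a Local Voting Rule

Let $m\ge2$, $y_1,\dots,y_m\in\mathbb R^d$, $1\le\beta<2$ and $\gamma=\beta/2$. Define
$$F(t)=\sum_i\|t-y_i\|^\beta,\qquad G_j(t)=\sum_{i\ne j}\|t-y_i\|^\beta,\qquad d_j=F(y_j),\qquad I_j=\{G_j\le d_j\}.$$
Consider a level $\varepsilon$ for which $k=\lfloor(m+1)\varepsilon\rfloor$ lies in $\{1,\dots,m\}$. By Feng (2026, Theorem 1 and Corollary 1), the exact leave-one-out FullCP region of the empirical energy score is
$$\Gamma=\{t:\ t\in I_j\text{ for at least }k\text{ indices }j\}.$$
Each $I_j$ is compact and convex and contains every minimizer $c$ of $F$. Hence $\Gamma$ is compact and star-shaped about $c$. Fix such a minimizer and put
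$$R(u)=\max\{\rho\ge0:c+\rho u\in\Gamma\}\quad(u\in\mathbb S^{d-1}),\qquad H=\max_{t\in\Gamma}\|t-c\|.$$

The case $H=0$ is trivial, so all upper-bound proofs use the normalization $c=0$, $H=1$. The symbol $C$ denotes an absolute constant and $C_\beta$ a constant depending only on $\beta$. Both may change between occurrences. Closed balls are written $B(a,\rho)$, and $P_A$ is the orthogonal projection onto $A$.

Call $y_i$ *near* if $\|y_i\|\le10$ and *far* otherwise. Let $n$ be the number of near observations. Superscripts $\mathrm n$ and $\mathrm f$ restrict a sum to the near or far observations. Put $W_i=1$ for near and $W_i=\|y_i\|^{\beta-2}$ for far observations, so that
$$W:=\sum_iW_i=n+W^{\rm f},\qquad (1+\|y_i\|)^{\beta-2}\ge W_i/11.\tag{1}$$
Let $L$ be the $(m-k+1)$st smallest of the $d_j$, and put $\Delta=L-F(0)\ge0$. Let $\Theta(t)$ be the $(m-k+1)$st smallest of the numbers $d_j+\|t-y_j\|^\beta$. Then $\Gamma=\{F\le\Theta\}$.

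**Lemma 1 (Only near observations decide the vote).** *One has $n\ge m-k+1$, and on $B(0,2)$ the order statistic $\Theta$ is unchanged when $j$ is restricted to near indices. Thus $t\in B(0,2)$ lies in $\Gamma$ exactly when $t\notin I_j$ for at most $m-k$ near indices. On $B(0,1)$, the function $\Theta$ is $22$-Lipschitz and $L\le\Theta\le L+4$. Moreover,*
$$(F-\Theta)\bigl((1-\theta)t\bigr)\le-\theta(\Delta-22)\qquad(t\in\Gamma,\ 0\le\theta\le1).\tag{2}$$

*Proof.* Clearly $\Theta\ge L$. At least $m-k+1$ observations have $d_i\le L$. They lie in $\Gamma$ and hence in $B(0,1)$. They give $\Theta\le L+4$ on $B(0,1)$ and $\Theta\le L+3^\beta$ on $B(0,2)$.

A far index has $d_j>L$, so $d_j+\|t-y_j\|^\beta>L+8^\beta$ on $B(0,2)$. It can therefore be discarded. For near $j$, the function $\|t-y_j\|^\beta$ is $22$-Lipschitz on $B(0,1)$, and order statistics preserve this bound. Finally, convexity gives
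$$F((1-\theta)t)\le(1-\theta)\Theta(t)+\theta F(0)\le\Theta(t)-\theta\Delta,$$
which implies (2). ∎

## 3. Power Distances, Spectral Axes, and Solids of Revolution

A *solid of revolution* about an affine subspace $A$ is a nonempty compact set that is invariant under every isometry fixing $A$ pointwise. The axis is constructed first for $F$ and then for $\Gamma$.

### 3.1 A residual bound

Sections 3.1 and 3.2 apply to any finite family $(y_i)$. For $\|p\|\le\rho$ define
$$\Psi_\rho(p)=\sum_i\bigl(\|y_i\|^2+\rho^2-2\langle y_i,p\rangle\bigr)^\gamma .$$
Then $F(t)=\Psi_{\|t\|}(t)$. For a linear subspace $A$, the Sohler–Woodruff surrogate is
$$F_A(t)=\Psi_{\|t\|}(P_At)=\sum_i\bigl(\|y_i-P_At\|^2+\operatorname{dist}(t,A)^2\bigr)^\gamma .$$

Fix an initial subspace $A_0$ and a set $Z$ of candidates, of one of two kinds.

- In the *plain version*, $Z=\mathbb R^d$.
- In the *slab version*, $Z=\{z:\langle z,e\rangle\in J\}$ for a unit vector $e\in A_0$ and a compact interval $J$. This version handles thin regions.

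For $A\supseteq A_0$ write
$$s_i=\operatorname{dist}(y_i,Z),\qquad D_i(A)=\operatorname{dist}(y_i,A),\qquad q_i(A)=s_i^2+D_i(A)^2 .$$

**Lemma 2 (Feature vectors).** *There is a Hilbert space containing vectors $\Phi(z,h)$, for $z\in Z$ and $h>0$, and vectors $\zeta_i^A$, for $A\supseteq A_0$ and $y_i\notin A$, such that*
$$\|\Phi(z,h)\|\le h^{\gamma-1},\qquad \|\zeta_i^A\|\le2q_i(A)^{(\gamma-1)/2},$$
$$\langle\Phi(z,h),\zeta_i^A\rangle=(\|y_i-z\|^2+h^2)^{\gamma-1}\qquad(z\in A\cap Z).\tag{3}$$
*In the plain version, $\zeta_i^A=\Phi(P_Ay_i,D_i(A))$ and*
$$\langle\Phi(z,h),\Phi(z',h')\rangle=(\|z-z'\|^2+h^2+h'^2)^{\gamma-1}.\tag{4}$$

The proof is in Appendix A. Let $\mathcal H_A$ be the closed span of the $\Phi(z,h)$ with $z\in A\cap Z$. After projecting, we may assume $\zeta_i^A\in\mathcal H_A$. The right side of (3) does not depend on $A$. Therefore
$$\langle\xi,\zeta_i^{A'}\rangle=\langle\xi,\zeta_i^{A}\rangle\qquad(A\subseteq A',\ y_i\notin A',\ \xi\in\mathcal H_A).\tag{5}$$
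With $y_i^\perp=y_i-P_Ay_i$, define
$$T_A\xi=\sum_{y_i\notin A}\langle\xi,\zeta_i^A\rangle\,y_i^\perp,\qquad Q_A=\sum_{y_i\notin A}q_i(A)^{\gamma/2-1}\,y_i^\perp(y_i^\perp)^\top,\qquad \eta(A)=\|T_A\|+\|Q_A\|,$$
where the norms are operator norms. In the plain version, (4) makes $T_AT_A^*$ an explicit $d\times d$ matrix. So $\eta(A)$ can be checked from the data by two eigenvalue computations.

**Proposition 1 (Residual bound).** *Let $p\in Z$ and $\|p\|\le\rho$. Put $z=P_Ap$ and $h=(\rho^2-\|z\|^2)^{1/2}$. Then*
$$|\Psi_\rho(p)-\Psi_\rho(z)|\le2\eta(A)h^\gamma .$$
*In particular, $|F(t)-F_A(t)|\le2\eta(A)\operatorname{dist}(t,A)^\gamma$ for $t\in Z$.*

*Proof.* Put $w=p-z$, so that $\|w\|\le h$. We may assume $h>0$. Let
$$\mu_i=\|y_i-z\|^2+h^2\ge q_i(A)+h^2,\qquad x_i=2\langle w,y_i\rangle/\mu_i .$$
Then $|x_i|\le2hD_i(A)/\mu_i\le1$.

On $[-1,1]$, the binomial series gives $(1-x)^\gamma=1-\gamma x-x^2\chi(x)$. The Taylor coefficients of $\chi$ are nonnegative and sum to $1-\gamma\le1/2$. Since $\Psi_\rho(p)=\sum_i\mu_i^\gamma(1-x_i)^\gamma$, identity (3) yields
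$$\Psi_\rho(p)-\Psi_\rho(z)=-\beta\langle w,T_A\Phi(z,h)\rangle-4\sum_{y_i\notin A}\langle w,y_i\rangle^2\mu_i^{\gamma-2}\chi(x_i).\tag{6}$$
The first term has absolute value at most $2h^\gamma\|T_A\|$. Because $\mu_i^{\gamma-2}\le h^{\gamma-2}q_i(A)^{\gamma/2-1}$, the second has absolute value at most $2h^{\gamma-2}\langle w,Q_Aw\rangle\le2h^\gamma\|Q_A\|$. ∎

### 3.2 Selecting the axis

Define $A_0\subseteq A_1\subseteq\cdots$ as follows. Let $v_j$ be a leading left singular vector of $T_{A_j}$, and let $v_j'$ be a leading eigenvector of $Q_{A_j}$. Both have unit length, except that the vector is taken to be zero when its operator vanishes. Put
$$A_{j+1}=A_j+\operatorname{span}(v_j,v_j').$$

The residuals are summable. Square summability would give only the rate $r^{-1/2}$.

**Proposition 2 (Summable residuals).** *With $S=\sum_{y_i\notin A_0}D_i(A_0)\,q_i(A_0)^{(\gamma-1)/2}$,*
$$\sum_{j\ge0}\eta(A_j)\le14S .$$

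*Proof.* Write $T_j=T_{A_j}$. Let $\xi_j\in\mathcal H_{A_j}$ be the right singular vector paired with $v_j$, or zero if $T_j=0$. The nonzero $v_j$ are orthonormal, since $v_j\in A_{j+1}\cap A_j^\perp$.

The nonzero $\xi_j$ are orthonormal as well. Indeed, for $l>j$, (5) gives
$$T_l\xi_j=P_{A_l^\perp}T_j\xi_j=\|T_j\|\,P_{A_l^\perp}v_j=0,$$
and therefore $\|T_l\|\langle\xi_l,\xi_j\rangle=\langle v_l,T_l\xi_j\rangle=0$.

Now
$$\|T_j\|=\sum_{y_i\notin A_j}\langle v_j,y_i\rangle\langle\xi_j,\zeta_i^{A_j}\rangle .$$
Fix $i$ with $y_i\notin A_0$, and abbreviate $D=D_i(A_0)$ and $q=q_i(A_0)$. For an integer $a\ge0$, consider the steps $j$ with
$$2^{-a-1}D<D_i(A_j)\le2^{-a}D .$$
There are finitely many, because the dimension increases as long as $y_i\notin A_j$. Bessel's inequality at the first of these steps bounds their sum of $\langle v_j,y_i\rangle^2$ by $4^{-a}D^2$. If $l$ is the last of them, then (5) and Bessel's inequality give
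$$\Bigl(\sum_{j\le l}\langle\xi_j,\zeta_i^{A_j}\rangle^2\Bigr)^{1/2}\le\|\zeta_i^{A_l}\|\le2\,(4^{-a-1}q)^{(\gamma-1)/2}\le2^{(a+3)/2}q^{(\gamma-1)/2}.$$
By Cauchy–Schwarz, observation $i$ contributes at most
$$\sum_{a\ge0}2^{(3-a)/2}Dq^{(\gamma-1)/2}\le10Dq^{(\gamma-1)/2}$$
to $\sum_j\|T_j\|$.

Next, $\|Q_{A_j}\|=\langle v_j',Q_{A_j}v_j'\rangle$ and $\langle v_j',y_i\rangle^2\le D_i(A_j)^2-D_i(A_{j+1})^2$. The contribution of observation $i$ to $\sum_j\|Q_{A_j}\|$ is therefore at most
$$\int_0^{D^2}(s_i^2+x)^{\gamma/2-1}dx\le\int_0^{D^2}\Bigl(\frac{qx}{D^2}\Bigr)^{\gamma/2-1}dx=\frac2\gamma D^2q^{\gamma/2-1}\le4Dq^{(\gamma-1)/2}.$$
Summing over $i$ completes the proof. ∎

**Corollary 1 (Sums of power distances).** *Place a minimizer of $F$ at the origin. For every integer $r\ge1$ there is a subspace $A$ of dimension less than $2r$ such that $|F(t)-F_A(t)|\le56F(t)/r$ for all $t\in\mathbb R^d$.*

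*Proof.* Use the plain version with $A_0=\{0\}$. Then $S=\sum_i\|y_i\|^\gamma\le(mF(0))^{1/2}$, and some $j<r$ has $\eta(A_j)\le14S/r$. Since $m\|t\|^\beta\le2F(t)+2F(0)\le4F(t)$, we have $S\|t\|^\gamma\le2F(t)$. Proposition 1 now applies. ∎

### 3.3 From the function to the exact region

Corollary 1 does not by itself control $\Gamma$. Remote outliers can make $F$ much larger than its variation over $\Gamma$, and at $\beta=1$ the function can be almost constant along a thin region. The next two lemmas, proved in Appendix A, deal with these two situations.

**Lemma 3 (Far observations).** *Let $X_0=\sum_{i\ \rm far}\|y_i\|^{\beta-2}y_i$. There are subspaces $U_1\subseteq U_2\subseteq\cdots$ with $\dim U_r\le r+1$ such that, whenever $\|p\|\le\rho\le1$, the vector $X=-\beta^{-1}\nabla\Psi^{\rm f}_\rho(p)$ satisfies*
$$\|X-X_0\|\le6W^{\rm f},\qquad\operatorname{dist}(X,U_r)\le6W^{\rm f}/r .$$

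**Lemma 4 (Thin regions).** *Let $b,b'\in\Gamma$ realize the diameter of $\Gamma$, and let $A_0$ contain both points. Let $Z$ be the slab bounded by the hyperplanes through $b$ and $b'$ orthogonal to $b-b'$. Then $\Gamma\subseteq Z$, and the quantity $S$ of the near observations satisfies $S^2\le Cn(\Delta+1)$.*

**Theorem 1 (Energy-form regions are almost solids of revolution).** *There is an absolute constant $C$ with the following property. For all $d$, all $m\ge2$, $1\le k\le m$ and $1\le\beta<2$, all data and every integer $r\ge1$, there are an affine subspace $A\ni c$ of dimension at most $r$ and a solid of revolution $\Sigma\supseteq\Gamma$ about $A$ such that*
$$d_H(\Gamma,\Sigma)\le CH/r .$$

*Proof.* It suffices to obtain $\dim A\le4r$ for $r$ above an absolute constant. Smaller values are covered by $A=\{0\}$ and $\Sigma=B(0,1)$. Put $\theta=C_1/r$ and $\delta=C_2/r$, with absolute constants $C_1,C_2\ge1$ chosen below.

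*Claim.* There is such a subspace $A\supseteq U_r$ with the following property. Let $t\in\Gamma$, and write $t_1=(1-\theta)t=z+w$ with $z\in A$ and $w\perp A$. If $h=\|w\|\ge\delta$, then $t'=z+w'$ lies in $\Gamma$ for every $w'\perp A$ with $\|w'\|=h-\delta$.

Assume the claim, and let $O$ be an isometry fixing $A$ pointwise. If $h<\delta$, then $Ot$ is within $\theta+2\delta$ of $t_1\in\Gamma$. Otherwise, taking $w'$ in the direction of $Ow$ puts $Ot$ within $\theta+\delta$ of $t'\in\Gamma$. So $\Sigma=\bigcup_OO\Gamma$ proves the theorem.

The proof of the claim uses two estimates valid for every $A\supseteq U_r$. By Lemma 3, $|F^{\rm f}-F_A^{\rm f}|\le12W^{\rm f}h/r$ at both $t_1$ and $t'$. By (1), passing from $t_1$ to $t'$ lowers the $i$th summand of $F_A$ by
$$\int_{h-\delta}^h\beta s\,(\|y_i-z\|^2+s^2)^{\gamma-1}ds\ge W_ih\delta/22 .\tag{7}$$

*Case $n\le r$.* Let $A$ be spanned by $U_r$ and the near observations. Passing from $t_1$ to $t'$ increases no near distance. Also,
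$$F^{\rm f}(t')-F^{\rm f}(t_1)\le W^{\rm f}h\,(24/r-\delta/22)\le0$$
when $C_2\ge528$. Hence $G_j(t')\le G_j(t_1)$ for every near $j$, and Lemma 1 gives $t'\in\Gamma$.

*Case $n>r$.* Apply Proposition 2 to the near observations, with $A_0=U_r+\operatorname{span}(b,b')$ and the slab of Lemma 4. Some $A=A_j$ with $j<r$ has $\eta(A)\le14S/r$, and $\dim A\le3r+1$.

Both $t_1$ and $t'$ lie in $Z$. At both points, Proposition 1 and Lemma 4 give
$$|F^{\rm n}-F^{\rm n}_A|\le\frac{28Sh^{1/2}}r\le\frac Cr\,(hW+\Delta+1).$$
Moreover $|\Theta(t')-\Theta(t_1)|\le44h$. Together with (2), (7) and the far estimate, this yields
$$(F-\Theta)(t')\le-\theta\Delta+22\theta+44h+\frac{C_0}r(hW+\Delta+1)-\frac{hW\delta}{22}$$
for an absolute constant $C_0\ge1$. Choose $C_1=C_0$, which cancels $\Delta$. Since $W>r$ and $h\ge1/r$, we have $hW\ge1$ and $h\le hW/r$. The right side is therefore at most
$$\frac{hW}r\Bigl(24C_0+44-\frac{C_2}{22}\Bigr).$$
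This is nonpositive for large $C_2$, so $t'\in\Gamma$. ∎

## 4. Why the Axis Cannot Be Smaller

Let $\kappa\ge2$ be an integer, let $d\ge2\kappa$, and put $V=\operatorname{span}(e_1,\dots,e_\kappa)$. Observe each of the $2\kappa$ points $\pm e_1,\dots,\pm e_\kappa$ equally often. By symmetry, $c=0$. The resulting region is slightly longer in every direction of $V$ than in any direction of $V^\perp$.

**Proposition 3 (Cross-polytope example).** *Put $g=(2-\beta)/(100\kappa)$ and suppose $m\ge40/g$. For every $1\le k\le m$ one has $H\le3$, and there is $\rho_1>0$ such that*
$$R(x)\ge\rho_1+g\quad(x\in V\cap\mathbb S^{d-1}),\qquad\|P_{V^\perp}t\|\le\rho_1\quad(t\in\Gamma).$$

*Proof.* If $\|t\|>3$, then $\|t-y_i\|>2\ge\|y_j-y_i\|$ for all $i,j$, so $t$ receives no vote. Thus $H\le3$. All the $d_j$ equal $L$, and hence
$$\{F\le L\}\subseteq\Gamma\subseteq\{F\le L+16\}.$$
Direct calculation gives
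$$\frac Lm=2^\gamma\Bigl(1-\frac{1-2^{\gamma-1}}\kappa\Bigr)=f(\rho_0),\qquad f(\rho):=(1+\rho^2)^\gamma,$$
for some $\rho_0\in[1/2,1]$.

The function $F$ is convex and invariant under reflection in $V^\perp$. So $F(t)\ge F(P_{V^\perp}t)=mf(\|P_{V^\perp}t\|)$. Since $f'\ge2/5$ on $[1/2,\infty)$, every $t\in\Gamma$ satisfies
$$\|P_{V^\perp}t\|\le\rho_0+40/m\le\rho_0+g=:\rho_1 .$$

For $|s|\le1$, the binomial series gives $\tfrac12[(1+s)^\gamma+(1-s)^\gamma]\le1-\tfrac12\gamma(1-\gamma)s^2$. Let $x\in V$ be a unit vector and let $1/2\le\rho\le2$. Apply this inequality with $s=2\rho x_a/(1+\rho^2)$ and average over the coordinates $a\le\kappa$:
$$\frac{F(\rho x)}m\le f(\rho)\Bigl(1-\frac{\gamma(1-\gamma)}{2\kappa}\cdot\frac{16}{25}\Bigr)\le f(\rho)-8g .$$
Since $f'\le4$ on $[0,2]$, the choice $\rho=\rho_0+2g$ gives $F(\rho x)\le L$. ∎

**Corollary 2 (The rate $1/r$ is optimal).** *Take $\kappa=r+1$ in Proposition 3. Every solid of revolution $\Sigma$ about any affine subspace of dimension at most $r$ satisfies*
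$$d_H(\Gamma,\Sigma)\ge\frac{(2-\beta)H}{600(r+1)} .$$

*Proof.* Both $V$ and $V^\perp$ have dimension greater than $r$. They therefore contain unit vectors $x$ and $w$, respectively, orthogonal to the direction space of the axis. The widths of $\Sigma$ along $x$ and $w$ are equal. Those of $\Gamma$ differ by at least $2g$. Each width of $\Sigma$ is within $2d_H(\Gamma,\Sigma)$ of the corresponding width of $\Gamma$, so $d_H(\Gamma,\Sigma)\ge g/2\ge gH/6$. ∎

The obstruction persists at every nontrivial level and for arbitrarily large samples.

## 5. Optimal Radial Certificates for $1<\beta<2$

Theorem 1 suggests searching a net in $O(1/\tau)$ dimensions, which would take $\exp(O(\tau^{-1}\log\tau^{-1}))$ rays. The logarithm can be removed, because directions selected later need less resolution.

### 5.1 Anisotropic radial regularity

The residual of Proposition 1 has a modulus of continuity proportional to $\eta(A)$. The proof is in Appendix A.

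**Lemma 5 (Hölder bound for the residual).** *In the plain version, suppose that all $\|y_i\|\le10$ and that $\rho\le1$. Put $E_A(p)=\Psi_\rho(p)-\Psi_\rho(P_Ap)$. Then*
$$|E_A(p)-E_A(p')|\le C\eta(A)\|p-p'\|^{1/4}\qquad(p,p'\in B(0,\rho)).$$

**Proposition 4 (Dimension-free radial modulus).** *Let $1<\beta<2$. There are orthogonal projections $P_0,P_1,\dots$ with $\operatorname{rank}P_\ell\le5\cdot2^\ell$ such that, for all unit vectors $u,u'$,*
$$|R(u)-R(u')|\le C_\beta H\,\omega(u-u'),\qquad\omega(x):=\sum_{\ell\ge0}2^{-\ell}\|P_\ell x\|^{1/4}.$$

*Proof.* The argument has four steps.

*Step 1: the projections.* Apply the plain version of Proposition 2 to the near observations, with $A_0=\{0\}$. Then $S\le10n$. Among the $A_j$ with $2^\ell-1\le j\le2^{\ell+1}-2$, choose $V_\ell$ with $\eta(V_\ell)\le140n2^{-\ell}$. Let $P_\ell$ project onto $V_\ell+U_{2^\ell}$. Its rank is at most $5\cdot2^\ell$.

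The spaces $A_j$ lie in the span of the near observations and grow until they equal it. Let $\ell_*$ be the least integer with $2^{\ell_*}>n$. Then $V_{\ell_*}$ is this span, and $2^{\ell_*}\le2n$.

*Step 2: variation over a sphere.* Fix $u,u'$, write $\omega=\omega(u-u')$, and let $0<\rho\le1$. Since $V_0=\{0\}$,
$$F^{\rm n}(\rho u)=\Psi^{\rm n}_\rho(0)+\sum_{\ell<\ell_*}E^{\rm n}_{V_\ell}(\rho P_{V_{\ell+1}}u).$$
Lemma 5 therefore gives
$$|F^{\rm n}(\rho u)-F^{\rm n}(\rho u')|\le Cn\omega .\tag{8}$$

For a single near observation $y_i\ne0$, put $a=|\langle y_i,u-u'\rangle|/\|y_i\|\le\|P_{\ell_*}(u-u')\|$. The squared distances from $y_i$ to $\rho u$ and to $\rho u'$ differ by $2\rho\|y_i\|a$. The distances themselves thus differ by at most $2\rho\sqrt a$ if $\|y_i\|\le2\rho$, and by at most $2\rho a$ otherwise. Hence
$$\bigl|\|\rho u-y_i\|^\beta-\|\rho u'-y_i\|^\beta\bigr|\le C\rho a^{1/4}\le C\rho n\omega .\tag{9}$$
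For $y_i=0$ the left side vanishes.

For the far observations, we first check that $\|X_0\|\le C(W-1)$. If $n\ge2$, then $\nabla F(0)=0$ gives $\|X_0\|\le10n\le20(W-1)$. If $n=1$, let $j$ be the near index. Then $k=m$ and $G_j=F^{\rm f}$, and Lemma 1 gives $I_j\cap B(0,2)=\Gamma$. When $X_0\ne0$, the point $t=2X_0/\|X_0\|$ lies outside $I_j$. Taylor's formula then yields
$$0<F^{\rm f}(t)-F^{\rm f}(0)\le-2\beta\|X_0\|+CW^{\rm f},$$
as required.

Decompose the vector $X$ of Lemma 3 along $U_1\subseteq U_2\subseteq U_4\subseteq\cdots$. For every $x$,
$$|\langle X,x\rangle|\le\|X\|\,\|P_0x\|+6W^{\rm f}\sum_{\ell\ge0}2^{-\ell}\|P_{\ell+1}x\| .$$
Integrating $\nabla\Psi_\rho^{\rm f}$ along the chord from $\rho u$ to $\rho u'$ gives
$$|F^{\rm f}(\rho u)-F^{\rm f}(\rho u')|\le C\rho(W-1)\omega .\tag{10}$$

*Step 3: many near observations.* Each function $\|t-y_i\|^\beta$ is $C^1$, and away from $y_i$ its Hessian is at least $\beta(\beta-1)\|t-y_i\|^{\beta-2}I$. By (1), it is strongly convex on $B(0,1)$ with modulus $(\beta-1)W_i/11$.

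Suppose $n\ge1200/(\beta-1)$, and put $\lambda=(\beta-1)W/11>104$. Since $\Gamma$ contains a unit vector, $L+4\ge F(0)+\lambda/2$. Thus $\Delta-22\ge\lambda/4$. By Lemma 1, the bound $C\rho n\omega$ in (9) also holds for $\Theta$. With $\rho=(1-\theta)R(u)$, estimates (2) and (8)–(10) give
$$(F-\Theta)(\rho u')\le-\theta\lambda/4+CW\omega .$$
Taking $\theta=C_\beta\omega$ shows that $R(u')\ge R(u)-C_\beta\omega$. If $\theta\ge1$ or $R(u)=0$, this inequality is trivial.

*Step 4: few near observations.* Suppose $n<1200/(\beta-1)$. Let $\delta\ge0$ be such that $\rho=R(u)-\delta>0$, and let $j$ be a near index with $R(u)u\in I_j$. Since $0\in I_j$, strong convexity along the ray gives
$$G_j(\rho u)\le d_j-(\beta-1)(W-1)\rho\delta/22 .$$
By (9) and (10), $G_j(\rho u')\le G_j(\rho u)+C_\beta\rho(W-1)\omega$. If $\delta$ is a sufficiently large $\beta$-dependent multiple of $\omega$, then $\rho u'$ keeps every near vote of $R(u)u$. Lemma 1 gives $R(u')\ge R(u)-\delta$, which also holds trivially when $\delta\ge R(u)$.

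Exchanging $u$ and $u'$ completes the proof. ∎

### 5.2 Finite-direction certificates

A *covering certificate of accuracy $\tau$* consists of an origin-symmetric convex set $K\subseteq\mathbb R^d$ and directions $u_1,\dots,u_N$ such that

1. $|R(u)-R(u')|\le\tau H$ for all unit vectors with $u-u'\in K$;
2. the translates $u_i+K$ cover $\mathbb S^{d-1}$.

Both $K$ and the directions may depend arbitrarily on the data, and $K$ may be unbounded. The covering bound of Feng (2026, Theorem 2) corresponds to a Euclidean ball of radius $\tau H/\widetilde L$. Any modulus of continuity in any seminorm also gives a certificate of this form.

Suppose the ray searches return brackets $a_i\le R(u_i)\le b_i$ of width at most $\delta$. Assign to each $u$ an index $i$ with $u\in u_i+K$. Then
$$\max\{0,a_i-\tau H\}\le R(u)\le b_i+\tau H .$$
As in Feng (2026, Corollary 3), these envelopes define an inner and an outer region at Hausdorff distance at most $\delta+2\tau H$.

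Let $N_\beta(d,\tau)$ be the supremum, over $m\ge2$, $1\le k\le m$ and all data in $\mathbb R^d$, of the least $N$ in such a certificate.

**Theorem 2 (Optimal number of rays).** *For every $1<\beta<2$ there is $C_\beta$ such that, for all $d\ge4$ and $0<\tau\le1/C_\beta$,*
$$\frac d{C_\beta}\log\Bigl(1+\frac1{d\tau}\Bigr)\le\log N_\beta(d,\tau)\le C_\beta\,d\log\Bigl(1+\frac1{d\tau}\Bigr).$$
*In particular, $\sup_{d\ge4}\log N_\beta(d,\tau)\asymp_\beta1/\tau$.*

*Proof of the upper bound.* With the constant of Proposition 4, let $\ell_0\ge0$ be the least integer such that $4C_\beta2^{-\ell_0}\le\tau$. Put $\delta_\ell=256^{\ell-\ell_0}$ and
$$K=\{x:\|P_\ell x\|\le\delta_\ell\text{ for }0\le\ell\le\ell_0\}.$$
For $x\in K$ with $\|x\|\le2$,
$$\omega(x)\le\sum_{\ell\le\ell_0}2^{-\ell}4^{\ell-\ell_0}+2^{1/4}2^{-\ell_0}\le4\cdot2^{-\ell_0}.$$
So condition 1 holds.

Let $\ell_1=\min\{\ell_0,\lceil\log_2d\rceil\}$. For each $\ell\le\ell_1$, the volume bound partitions the unit ball of the range of $P_\ell$ into at most $(5/\delta_\ell)^{5\cdot2^\ell}$ pieces of diameter at most $\delta_\ell$. If $\ell_1<\ell_0$, use the identity in place of $P_{\ell_1}$. Its rank is $d\le2^{\ell_1}$, and it also enforces the constraints with $\ell>\ell_1$.

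Pull these partitions back to the sphere, and choose one direction in each cell of their common refinement. Condition 2 holds, and
$$\log N\le C\sum_{\ell\le\ell_1}2^\ell(1+\ell_0-\ell)\le C2^{\ell_1}(1+\ell_0-\ell_1)\le Cd\log(1+2^{\ell_0}/d).$$
Finally, $2^{\ell_0}\le C_\beta/\tau$.

*Proof of the lower bound.* Put
$$M=\frac{2000}{2-\beta},\qquad\kappa=\Bigl\lfloor\min\Bigl\{\frac d2,\frac1{8M\tau}\Bigr\}\Bigr\rfloor,\qquad s=M\kappa\tau\le\frac18 .$$
For small $\tau$ we have $\kappa\ge2$. Consider any certificate for the example of Proposition 3, whose gap is $g=20\tau/s$.

Suppose $K$ contained both $sx$ and $sw$, for unit vectors $x\in V$ and $w\in V^\perp$. Divide the quarter circle from $x$ to $w$ into at most $5/s$ arcs of length at most $s/2$. By symmetry and convexity, the endpoints of each arc differ by an element of $K$. Hence
$$g\le R(x)-R(w)\le5\tau H/s\le15\tau/s,$$
a contradiction.

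So one of the two subspaces, say $V'$, meets $K$ only in vectors shorter than $s$. Two points of $V'$ in the same translate of $K$ differ by an element of $2K\cap V'$, so they are less than $2s$ apart. The unit sphere of $V'$ is therefore covered by $N$ caps of chord radius $2s$. Each cap has normalized measure at most $(2s)^{\dim V'-1}$. Consequently
$$\log N\ge(\kappa-1)\log\frac1{2s}.$$
If $d/2\ge1/(8M\tau)$, the right side is at least $1/(C_\beta\tau)$, and $1/\tau\ge d\log(1+1/(d\tau))$. Otherwise it is at least
$$\frac d5\max\Bigl\{\log4,\ \log\frac1{Md\tau}\Bigr\}.$$
Both cases give the stated bound. ∎

## 6. Scope of the Bounds and Endpoint Behavior

Theorem 2 counts ray searches. Its construction uses the center $c$, the scale $H$ and exact singular vectors, and no floating-point analysis is given. The count $e^{C_\beta/\tau}$ is still very large at fine accuracy. The lower bound shows that no refinement of the Lipschitz constant or of the norm can make it polynomial in $1/\tau$ uniformly in $d$. That bound concerns covering certificates as defined in Section 5.2. It does not apply to every algorithm with access to the data.

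The two theorems behave differently at $\beta=1$. Theorem 1 holds there with the same constant, while Theorem 2 fails. In the example of Feng (2026, Appendix A), $\Gamma$ is a segment and $R$ jumps from $H$ to $0$. For $\tau<1$, condition 1 then forces $K$ to have empty interior, so no finite covering certificate exists.

The constants in the lower bounds degenerate as $\beta\uparrow2$. Optimality is asserted for each fixed $\beta<2$.

## 7. Discussion

Feng's common center reduces an energy-form FullCP region to a function on a sphere. At relative accuracy $\tau$, membership in the region depends on only $O(1/\tau)$ linear coordinates and one distance, and in the worst case this many are needed. For $1<\beta<2$, covering certificates in high dimension accordingly have worst-case size $e^{\Theta_\beta(1/\tau)}$.

The same rigidity limits which shapes the score can produce. Suppose $\Gamma$ is within $\tau H$ of an ellipsoid with semiaxes $a_1\ge\dots\ge a_d$. Theorem 1 and the width argument of Corollary 2 give
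$$a_{r+1}-a_{d-r}\le2(\tau+C/r)H\qquad(1\le r<d/2).$$
No sample, however large, can therefore make the region follow substantial anisotropy that is spread over many directions. This is a finite-sample geometric counterpart of the weak sensitivity to dependence reported for the energy score (Scheuerer and Hamill, 2015) and for the energy distance in high dimension (Chakraborty and Zhang, 2021).

## Appendix A. Proofs of the Technical Lemmas

### Feature vectors (Lemma 2)

Let $\nu$ be the multiple of $\lambda^{-\gamma}d\lambda$ on $(0,\infty)$ for which $\int e^{-\lambda x}d\nu=x^{\gamma-1}$. Let $\phi$ be a Gaussian feature map, so that $\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2}$. All vectors below are Hilbert-space-valued functions of $\lambda$ in $L^2(\nu)$.

In the plain version, put $\Phi(z,h)(\lambda)=e^{-\lambda h^2}\phi(\sqrt\lambda\,z)$. This gives (4) and both norm bounds. Identity (3) follows from $\|y_i-z\|^2=\|P_Ay_i-z\|^2+D_i(A)^2$.

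In the slab version, the coordinate along $e$ is treated separately. Give the Sobolev space $H^1(\mathbb R)$ the inner product $\frac12\int(fg+f'g')$. The function $\psi_x=e^{-|\cdot-x|}$ has norm one and represents evaluation at $x$.

For an interval $[a,b]$ and a real $y$ at distance $s$ from it, let $f(x)=e^{-(x-y)^2}$ on $[a,b]$. Extend $f$ by $f(a)e^{x-a}$ to the left and by $f(b)e^{b-x}$ to the right. Then
$$\|f\|^2=\frac12\int_a^b\bigl(1+4(x-y)^2\bigr)e^{-2(x-y)^2}dx+\frac{f(a)^2+f(b)^2}2\le\Bigl(\frac{3\sqrt\pi}2+1\Bigr)e^{-s^2}\le4e^{-s^2}.$$
Let $f_{i,\lambda}$ be this function for the interval $\sqrt\lambda J$ and the point $\sqrt\lambda\langle y_i,e\rangle$. Define
$$\Phi(z,h)(\lambda)=e^{-\lambda h^2}\,\psi_{\sqrt\lambda\langle z,e\rangle}\otimes\phi(\sqrt\lambda\,P_{e^\perp}z),$$
$$\zeta_i^A(\lambda)=e^{-\lambda D_i(A)^2}f_{i,\lambda}\otimes\phi(\sqrt\lambda\,P_{e^\perp}P_Ay_i).$$
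For $z\in A\cap Z$, their inner product at $\lambda$ is $e^{-\lambda(\|y_i-z\|^2+h^2)}$, which gives (3). Finally, $\|\Phi(z,h)\|^2=(2h^2)^{\gamma-1}$ and $\|\zeta_i^A\|^2\le4(s_i^2+2D_i(A)^2)^{\gamma-1}$. ∎

### Far observations (Lemma 3)

In $\mathbb R^{d+1}$, put $\hat p=(p,\rho^2)/2$ and $\hat y_i=(4y_i,-2)/\|y_i\|^2$. Then $\|\hat p\|^2\le1/2$ and $\|\hat y_i\|\le5/\|y_i\|\le1/2$, and
$$X=\sum_{i\ \rm far}\|y_i\|^{\beta-2}\bigl(1-\langle\hat p,\hat y_i\rangle\bigr)^{\gamma-1}y_i .$$
Write $(1-x)^{\gamma-1}=1+\sum_{l\ge1}b_lx^l$, where $0\le b_l\le1$. In the orthogonal sum of tensor powers, set
$$\xi=\bigoplus_{l\ge1}\hat p^{\otimes l},\qquad\psi_i=\bigoplus_{l\ge1}b_l\,\hat y_i^{\otimes l}.$$
Then $\|\xi\|\le1$ and $\|\psi_i\|\le6/\|y_i\|$. Moreover $X=X_0+T\xi$, where
$$T=\sum_{i\ \rm far}\|y_i\|^{\beta-2}\langle\psi_i,\cdot\rangle\,y_i .$$
This operator does not depend on $p$ or $\rho$. Its trace norm is at most $6W^{\rm f}$, so its $(r+1)$st singular value is at most $6W^{\rm f}/r$. Let $U_r$ be spanned by $X_0$ and the first $\min\{r,d\}$ left singular vectors of $T$. ∎

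### Thin regions (Lemma 4)

A point outside $Z$ is farther than $\|b-b'\|$ from one of $b,b'$. Hence $\Gamma\subseteq Z$. Also $\|b-b'\|\ge1$. Let $o=(b+b')/2$ and
$$\delta_i=\|b-y_i\|^\beta+\|b'-y_i\|^\beta-2\|o-y_i\|^\beta\ge0 .$$
By Lemma 1,
$$\sum_i\delta_i=F(b)+F(b')-2F(o)\le2\Delta+8 .$$

Fix a near observation $y_i\notin A_0$. Let $D$ be its distance from the line through $b$ and $b'$, so that $D\ge D_i(A_0)>0$. Its squared distance from the segment $[b',b]$ is $q=s_i^2+D^2\le121$.

Parametrize the segment by arc length $x\in J$. Along it, the $i$th summand of $F$ is $f(x)=v(x)^\gamma$, where $v(x)=(x-x_0)^2+D^2$ for some $x_0$. Thus
$$f''(x)=\beta v(x)^{\gamma-2}\bigl(D^2+(\beta-1)(x-x_0)^2\bigr)\ge D^2v(x)^{\gamma-2}.$$
Choose a subinterval of $J$ of length $\sqrt q/11$ that contains the point of $J$ nearest to $x_0$. On this subinterval $v\le4q$. Therefore
$$\delta_i=\int_J\operatorname{dist}(x,\partial J)f''(x)\,dx\ge\frac q{484}D^2(4q)^{\gamma-2}\ge\frac{D^2q^{\gamma-1}}C .$$
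The function $D\mapsto D^2(s_i^2+D^2)^{\gamma-1}$ is increasing. So $D_i(A_0)^2q_i(A_0)^{\gamma-1}\le C\delta_i$, and Cauchy–Schwarz gives $S^2\le Cn(\Delta+1)$. ∎

### The Hölder bound (Lemma 5)

Use the notation of (6), with primes for the quantities attached to $p'$. Let $\delta=\|p-p'\|$ and assume $h\ge h'$. If $h^2\le100\delta$, Proposition 1 gives
$$|E_A(p)|+|E_A(p')|\le4\eta(A)h^{1/2}\le C\eta(A)\delta^{1/4}.$$

Otherwise put $\alpha=\delta/h^2<1/100$. We have
$$|h^2-h'^2|\le2\delta,\qquad|\mu_i-\mu_i'|\le20\delta,\qquad\|z-z'\|^2\le\delta,\qquad\|w-w'\|\le\alpha h .$$
So $h'^2/h^2$ and $\mu_i'/\mu_i$ are within $20\alpha$ of $1$. By (4),
$$\|\Phi(z,h)-\Phi(z',h')\|^2\le C\alpha h^{2\gamma-2}.$$
The first term of (6) therefore changes by at most $C\|T_A\|h^\gamma\alpha^{1/2}$.

For the second term,
$$|x_i-x_i'|\le2\alpha hD_i(A)/\mu_i+|\mu_i'/\mu_i-1|\le21\alpha .$$
The function $\chi$ is $\frac12$-Hölder on $[-1,1]$, uniformly in $\gamma\in[1/2,1)$. This follows from its series when $|x|\le1/2$, and from $\chi(x)=(1-\gamma x-(1-x)^\gamma)/x^2$ when $|x|\ge1/2$. Hence the second term changes by at most
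$$Ch^{\gamma-2}\sum_{y_i\notin A}D_i(A)^{\gamma-2}\Bigl(|\langle w-w',y_i\rangle\langle w+w',y_i\rangle|+\alpha^{1/2}\langle w,y_i\rangle^2\Bigr).$$
By Cauchy–Schwarz, this is at most $C\|Q_A\|h^\gamma\alpha^{1/2}$. Finally, $h^\gamma\alpha^{1/2}\le h^{1/2}\alpha^{1/4}=\delta^{1/4}$. ∎

## References

Carl, B. (1981). Entropy numbers, $s$-numbers, and eigenvalue problems. *Journal of Functional Analysis* 41, 290–306.

Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electronic Journal of Statistics* 15, 5455–5522.

Feng, Y. (2026). Common-center geometry and certified radial reconstruction for energy-form full conformal regions. *Journal of Reproducible Statistics* 1, Article 6. arXiv:2608.24964.

Feng, Z., Kacham, P. and Woodruff, D. P. (2021). Dimensionality reduction for the sum-of-distances metric. *International Conference on Machine Learning*. arXiv:1912.12003.

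Johnstone, C. and Ndiaye, E. (2025). Exact and approximate conformal inference for multi-output regression. arXiv:2210.17405.

Ndiaye, E. and Takeuchi, I. (2023). Root-finding approaches for computing conformal prediction set. *Machine Learning* 112, 151–176.

Scheuerer, M. and Hamill, T. M. (2015). Variogram-based proper scoring rules for probabilistic forecasts of multivariate quantities. *Monthly Weather Review* 143, 1321–1334.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* 39, 811–841.

Sohler, C. and Woodruff, D. P. (2018). Strong coresets for $k$-median and subspace approximation: Goodbye dimension. *IEEE Symposium on Foundations of Computer Science*. arXiv:1809.02961.
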